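\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the Grillo--Salomone--Zuccalli theorem on the potential matching condition of the energy shaping method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Grillo, Salomone and Zuccalli on the \textit{potential equation} of the energy shaping method. The setting is that of smooth, simple, underactuated Hamiltonian systems, with a given solution of the \textit{kinetic equation} whose associated distribution is integrable. Near a critical point of the potential, the theorem says when the potential equation has a solution, gives the solution by quadratures, and says when it can be chosen with a non-degenerate minimum at that point. We make one linear substitution before integrating, after which a single integral solves the equation and displays its own positivity. The large constant and the matrix estimates of the earlier proofs are not needed. We illustrate the formula with a double pendulum.
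\end{abstract}

\section{Introduction}

The \emph{energy shaping} method stabilizes an underactuated mechanical system by a feedback for which a modified energy is a Lyapunov function (see Refs.~\cite{CBLMW,chang,lyap}). When both energies have the kinetic plus potential form, the modified one must satisfy two sets of partial differential equations, called \emph{matching conditions}. The \emph{kinetic equation} involves only the kinetic terms. Once it is solved, the \emph{potential equation} prescribes the derivatives of the new potential $\hat h$ along a distribution. If that distribution is integrable, the equation takes the local form
\begin{equation}
\frac{\partial\hat h}{\partial x^{\mu}}(x,y)=u_{\mu}(x,y),\qquad\mu=1,\dots,r,\label{lpe}
\end{equation}
where $r$ is the degree of underactuation and the $u_\mu$ are known functions. One wants a solution with a non-degenerate minimum at a given critical point $q_0$ of the original potential.

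In Reference \cite{lewis}, Lewis obtained integrability conditions for the potential equation with analytic data. For smooth data and an integrable distribution, Grillo, Salomone and Zuccalli \cite[Theorem 3]{GSZ} characterized local solvability, integrated the equation by quadratures, and characterized the existence of a solution with a non-degenerate minimum. They impose $\hat h(0,y)=\varpi|y|^2/2$, compute the Hessian of $\hat h$ by blocks, and show through a chain of norm inequalities that a large $\varpi$ dominates the mixed block. A large constant serves the same purpose in \cite{two}, for two degrees of freedom. The shortest earlier positivity argument that we know of is that of Wu, Liu, Zhang, Hu and Ortega \cite[Theorem 4]{wu}, stated for control-affine systems. It takes solvability as a hypothesis, forms the Schur complement in the Hessian, and chooses a free matrix so as to satisfy an eigenvalue inequality.

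All of these arguments have to overcome the mixed block. It is noted in \cite{GSZ} that there is nothing to estimate if this block happens to vanish. We observe that one can always reduce to that case, by a substitution that does not alter Eq.~\eqref{lpe}. Our goal is to prove the whole of \cite[Theorem 3]{GSZ} from two facts:
\begin{itemize}
\item the radial integral of $u$ in the variables $x$ solves \eqref{lpe} whenever a solution exists;
\item if $\partial u/\partial x$ is invertible at $q_0$, adding to $x$ a suitable linear function of $y$ removes $y$ from the linear part of $u$.
\end{itemize}
The first is the homotopy formula of the Poincar\'e lemma \cite{spivak}. The second is the classical completion of squares, which also underlies the Schur complement and the splitting lemma of Morse theory \cite{GM}. Our contribution is to apply it to the equation before integrating, so that no inequality is left to prove. Both facts are proved below, and the proof uses no result from the cited papers.

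In Section \S\ref{rewr} we state the equations and put the potential one in the form \eqref{lpe}. Section \S\ref{solv} contains the proof of the theorem. Section \S\ref{appl}, which is only an illustration, treats systems with one degree of underactuation and a double pendulum.

\bigskip

\textbf{Basic notation and definitions.} All objects are of class $C^\infty$, $Q$ is a manifold of dimension $n$, and repeated indices are summed. A \emph{quadratic form} on a subbundle of $T^*Q$ is a function that is quadratic and positive-definite on each fiber. The fiber derivative $\mathbb{F}f:T^*Q\to TQ$ of $f:T^*Q\to\mathbb{R}$ is defined by
\[
\langle\beta,\mathbb{F}f(\alpha)\rangle=\left.\frac{\mathrm{d}}{\mathrm{d}t}f(\alpha+t\beta)\right|_{t=0}.
\]
It is linear on the fibers when $f$ is quadratic on them.

At a critical point $q_0$ of $f:Q\to\mathbb{R}$, the Hessian is the symmetric bilinear form given on vector fields by $\operatorname{Hess}f(X,Y)=Y(Xf)(q_0)$. It equals $\nabla\nabla f$ at $q_0$ for any connection $\nabla$. As in \cite[\S3.2]{GSZ}, we call $f$ \emph{positive-definite around $q_0$} if $q_0$ is a critical point of $f$ and $\operatorname{Hess}f$ is positive-definite.

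\section{Re-writing the potential equation}\label{rewr}

\subsection{Intrinsic form}

An underactuated simple Hamiltonian system is given by a triple $(\mathfrak{H},h,W)$. The kinetic energy $\mathfrak{H}$ is a quadratic form on $T^*Q$, the potential $h$ is a function on $Q$, and the actuation directions form a subbundle $W\subset T^*Q$ of rank $m=n-r$.

Let $\hat W$ be a complement of $W$, let $\hat{\mathfrak{p}}$ be the projection onto $\hat W$ along $W$, and let $\mathfrak{K}$ be a quadratic form on $\hat W$. The theorem concerns the \textbf{kinetic equation}
\begin{equation}
\{\mathfrak{K}\circ\hat{\mathfrak{p}},\mathfrak{H}\}(\sigma)=0,\qquad\forall\sigma\in\hat W,\label{kin}
\end{equation}
where $\{\cdot,\cdot\}$ is the canonical Poisson bracket, and the \textbf{potential equation}
\begin{equation}
\langle\mathrm{d}\hat h,\mathbb{F}\mathfrak{H}(\sigma)\rangle=\langle\mathrm{d}h,\mathbb{F}(\mathfrak{K}\circ\hat{\mathfrak{p}})(\sigma)\rangle,\qquad\forall\sigma\in\hat W\label{pot}
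\end{equation}
[Eqs.~(21) and (25) of Ref.~\cite{GSZ}]. Put
\begin{equation}
\hat W^{\sharp}:=\mathbb{F}\mathfrak{H}(\hat W),\qquad\Lambda:=\mathbb{F}(\mathfrak{K}\circ\hat{\mathfrak{p}})\circ\mathbb{F}\mathfrak{H}^{-1},\qquad\theta:=\mathrm{d}h\circ\Lambda.\label{defs}
\end{equation}
Then \eqref{pot} says that the $1$-forms $\mathrm{d}\hat h$ and $\theta$ agree on $\hat W^\sharp$. Finally, fix a critical point $q_0$ of $h$ and define
\begin{equation}
\mathfrak{M}(\mathsf{v},\mathsf{w}):=\operatorname{Hess}h(\Lambda\mathsf{v},\mathsf{w}),\qquad\mathsf{v},\mathsf{w}\in\hat W^{\sharp}_{q_0}.\label{M}
\end{equation}

\subsection{Expression in adapted charts}

Call a chart $\mathbf{q}=(x,y)\in\mathbb{R}^r\times\mathbb{R}^m$ \emph{adapted} if it is centered at $q_0$ and the fields $\partial_\mu:=\partial/\partial x^\mu$ span $\hat W^\sharp$. As in \cite{GSZ}, we assume from now on that such a chart is given. Write
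\[
u_\mu:=\theta(\partial_\mu)=(\Lambda\partial_\mu)h,\qquad u:=(u_1,\dots,u_r).
\]

\begin{lemma}\label{dict}
In an adapted chart, Eq.~\eqref{pot} is equivalent to \eqref{lpe}, and
\begin{equation}
\mathrm{d}\theta(\partial_\mu,\partial_\nu)=\partial_\mu u_\nu-\partial_\nu u_\mu.\label{dtheta}
\end{equation}
Moreover, $u(\mathbf{0})=0$, and $\mathbb{M}_{\mu\nu}:=\partial_\nu u_\mu(\mathbf{0})$ is the matrix of $\mathfrak{M}$.
\end{lemma}

\begin{proof}
The first two claims hold because the $\partial_\mu$ span $\hat W^\sharp$ and commute. Since $q_0$ is critical for $h$, the function $u_\mu=(\Lambda\partial_\mu)h$ vanishes there, and $\partial_\nu u_\mu(\mathbf{0})=\operatorname{Hess}h(\Lambda\partial_\mu,\partial_\nu)$ by the definition of the Hessian.
\end{proof}

\section{Solving the potential equation with one integral}\label{solv}

\subsection{The integrability condition}

\begin{proposition}\label{exist}
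On a ball centered at the origin of an adapted chart, Eq.~\eqref{lpe} has a solution if and only if
\begin{equation}
\partial_\mu u_\nu=\partial_\nu u_\mu,\qquad\mu,\nu=1,\dots,r.\label{sym}
\end{equation}
In that case, its solutions are the functions
\begin{equation}
\hat h(x,y)=g(y)+\int_0^1x\cdot u(tx,y)\,\mathrm{d}t,\label{sol}
\end{equation}
with $g$ an arbitrary smooth function.
\end{proposition}

\begin{proof}
If $\hat h$ is a solution, \eqref{sym} is the symmetry of its second derivatives, and integrating $\frac{\mathrm{d}}{\mathrm{d}t}\hat h(tx,y)$ gives \eqref{sol} with $g(y)=\hat h(0,y)$. Conversely, if \eqref{sym} holds, the smooth function \eqref{sol} satisfies
\begin{align*}
\partial_\mu\hat h(x,y)&=\int_0^1\bigl[u_\mu(tx,y)+t\,x^\nu(\partial_\mu u_\nu)(tx,y)\bigr]\,\mathrm{d}t\\
&=\int_0^1\frac{\mathrm{d}}{\mathrm{d}t}\bigl[t\,u_\mu(tx,y)\bigr]\,\mathrm{d}t=u_\mu(x,y).\qedhere
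\end{align*}
\end{proof}

\subsection{The positivity condition}

\begin{proposition}\label{posit}
Suppose that \eqref{sym} holds near $q_0$. Then \eqref{lpe} has a local solution that is positive-definite around $q_0$ if and only if $\mathbb{M}$ is positive-definite.
\end{proposition}

\begin{proof}
Every solution has $\partial_\nu\partial_\mu\hat h(\mathbf{0})=\mathbb{M}_{\mu\nu}$, so the condition is necessary.

Assume that it holds. With $\mathbb{A}:=\partial u/\partial y(\mathbf{0})$, the linear part of $u$ is $\mathbb{M}x+\mathbb{A}y=\mathbb{M}z$, where
\begin{equation}
z:=x+\mathbb{M}^{-1}\mathbb{A}y.\label{z}
\end{equation}
For fixed $y$ this is a translation of $x$, so $\partial/\partial z^\mu=\partial_\mu$. Hence $(z,y)$ is an adapted chart with the same functions $u_\mu$ on $Q$. In this chart $u(z,y)=\mathbb{M}z+O(|(z,y)|^2)$, and Proposition~\ref{exist} gives the solutions
\begin{equation}
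\hat h=g(y)+\int_0^1z\cdot u(tz,y)\,\mathrm{d}t=g(y)+\tfrac12\,z\cdot\mathbb{M}z+O(|(z,y)|^3).\label{jet}
\end{equation}
For $g(y)=\frac12|y|^2$, this function is positive-definite around $q_0$.
\end{proof}

\begin{remark}
The substitution has a mechanical meaning. For $\sigma\in\hat W$, the vector $\mathbb{F}(\mathfrak{K}\circ\hat{\mathfrak{p}})(\sigma)$ is annihilated by $W$, and its pairing with $\sigma$ is $2\mathfrak{K}(\sigma)$. So $\Lambda$ maps $\hat W^\sharp$ injectively into the annihilator $W^\circ$, and onto it because the ranks agree. It follows that $u(q)=0$ exactly when $\mathrm{d}h(q)\in W_q$, that is, when the actuators can hold the system at rest at $q$. These configurations are known as \emph{assignable equilibria}. The plane $z=0$, on which we prescribe $\hat h$, is tangent to their set at $q_0$.
\end{remark}

\subsection{The theorem and the resulting procedure}

The two propositions together give Theorem 3 of Ref.~\cite{GSZ}.

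\begin{theorem}[Grillo, Salomone and Zuccalli]\label{main}
Consider a system $(\mathfrak{H},h,W)$, a critical point $q_0$ of $h$, and coordinates $(q^1,\dots,q^n)$ around $q_0$ for which
\[
\hat W:=\mathbb{F}\mathfrak{H}^{-1}\bigl(\mathsf{span}\{\partial/\partial q^1,\dots,\partial/\partial q^{n-m}\}\bigr)
\]
is a complement of $W$. Suppose that the quadratic form $\mathfrak{K}$ on $\hat W$ solves \eqref{kin}.
\begin{enumerate}
\item The potential equation \eqref{pot} has a solution near $q_0$ if and only if, near $q_0$,
\begin{equation}
\left.\mathrm{d}\bigl(\mathrm{d}h\circ\mathbb{F}(\mathfrak{K}\circ\hat{\mathfrak{p}})\circ\mathbb{F}\mathfrak{H}^{-1}\bigr)\right|_{\hat W^\sharp\times\hat W^\sharp}=0.\label{int}
\end{equation}
\item If \eqref{int} holds, the local solutions are given by quadratures.
\item If \eqref{int} holds, a local solution can be chosen positive-definite around $q_0$ if and only if the bilinear form $\mathfrak{M}$ [see Eq.~\eqref{M}] is positive-definite.
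\end{enumerate}
\end{theorem}

\begin{proof}
After a translation, the given chart is adapted. By Lemma~\ref{dict}, Eqs.~\eqref{pot} and \eqref{int} become \eqref{lpe} and \eqref{sym}, and $\mathfrak{M}$ has matrix $\mathbb{M}$. Thus 1 and 2 are Proposition~\ref{exist}, and 3 is Proposition~\ref{posit}.
\end{proof}

Equation \eqref{kin} was never used, so the conclusions hold for every quadratic form $\mathfrak{K}$ on $\hat W$. Written in the original adapted chart, the construction of a positive-definite solution consists of these steps:
\begin{enumerate}
\item compute $u_\mu=(\Lambda\partial_\mu)h$ and check \eqref{sym};
\item read off the linear part $\mathbb{M}x+\mathbb{A}y$ of $u$, and check that $\mathbb{M}$ is positive-definite;
\item with $z$ given by \eqref{z}, set [this is \eqref{jet} with $s=1-t$]
\begin{equation}
\hat h(x,y)=\tfrac12|y|^2+\int_0^1z\cdot u(x-sz,y)\,\mathrm{d}s.\label{final}
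\end{equation}
\end{enumerate}

Unlike the procedures of References \cite{GSZ,wu}, this one has no constant to adjust. Their bounds can nevertheless be recovered from it. When the checks in steps 1 and 2 succeed, Eq.~\eqref{jet} describes all local solutions, and shows that $\hat h$ is positive-definite around $q_0$ exactly when $g$ is positive-definite around $0$. Consider the solution of \cite{GSZ}, which equals $\varpi|y|^2/2$ on the plane $x=0$. On that plane $z=\mathbb{M}^{-1}\mathbb{A}y$, so \eqref{jet} gives
\[
2g(y)=\varpi|y|^2-y\cdot\mathbb{A}^{t}\mathbb{M}^{-1}\mathbb{A}y+O(|y|^3).
\]
This solution is therefore positive-definite if and only if $\varpi>\lambda_{\max}(\mathbb{A}^t\mathbb{M}^{-1}\mathbb{A})$, which is the bound of \cite{wu} in the present situation. In particular, the condition $\varpi>\|\mathbb{A}\|^2/\lambda_{\min}(\mathbb{M})$ of \cite{GSZ} is sufficient.

\section{Applying the procedure}\label{appl}

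\subsection{Systems with one degree of underactuation}

Let $r=1$, so that \eqref{sym} holds trivially. In this case the kinetic equation can also be integrated locally, as shown in \cite[\S4.1]{GSZ} (see \cite{acosta} for earlier explicit solutions in a special class of systems). We derive that formula in a form suited to our example.

Let $\rho$ be the Riemannian metric defining $\mathfrak{H}$, and let $X$ be a vector field spanning $W^\circ$ near $q_0$. Put
\[
\sigma:=\mathbb{F}\mathfrak{H}^{-1}(\partial_x),\qquad\ell(\alpha):=\langle\alpha,X\rangle,\qquad w:=\ell(\sigma)=\rho(\partial_x,X).
\]
The span $\hat W$ of $\sigma$ is a complement of $W=\ker\ell$ exactly when $w\neq0$. Then $\hat{\mathfrak{p}}(\alpha)=\ell(\alpha)\,\sigma/w$, so $\mathfrak{K}\circ\hat{\mathfrak{p}}=\frac12k\ell^2$ for a positive function $k$ of the configuration. Using $\{f_1,f_2\}=\partial_{q^i}f_1\,\partial_{p_i}f_2-\partial_{q^i}f_2\,\partial_{p_i}f_1$, we get $\{k,\mathfrak{H}\}(\sigma)=\partial_xk$ and
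\[
\{\ell,\mathfrak{H}\}(\sigma)=\rho_{1i}\,\partial_xX^i+\tfrac12X(\rho_{11})=\tfrac12(L_X\rho)_{11},
\]
where $L_X$ is the Lie derivative. The bracket in \eqref{kin} is cubic on the fibers, so it suffices to evaluate it at $\sigma$. By the Leibniz rule, \eqref{kin} becomes $w\,\partial_xk+(L_X\rho)_{11}\,k=0$. Since also $\Lambda\partial_x=kwX$, we obtain
\begin{equation}
k=\xi(y)\exp\left(-\int_0^x\frac{(L_X\rho)_{11}}{w}(s,y)\,\mathrm{d}s\right),\qquad u=k\,w\,Xh,\label{one}
\end{equation}
with $\xi$ an arbitrary positive function.

\subsection{An inverted double pendulum actuated at the elbow}

In the double pendulum of \cite{GSZ} one has $\mathbb{A}=0$ from the start. We choose a different actuator, for which the substitution \eqref{z} is not trivial. On $Q=S^1\times S^1$, with angles $(\psi,\varphi)$ and $q_0=(0,0)$, take
\[
\rho=a\,\mathrm{d}\psi^2+2b\cos(\psi-\varphi)\,\mathrm{d}\psi\,\mathrm{d}\varphi+c\,\mathrm{d}\varphi^2,\qquad h=D_1\cos\psi+D_2\cos\varphi,
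\]
and let $W$ be spanned by $\mathrm{d}\varphi-\mathrm{d}\psi$. The constants are positive, $ac>b^2$, and we assume that $(a+b)/(b+c)\neq D_1/D_2$. We use the chart $x=\psi$, $y=\varphi+\gamma\psi$, with the constant $\gamma$ strictly between these two ratios.
\begin{enumerate}
\item Here $\partial_x=\partial_\psi-\gamma\partial_\varphi$ and $X=\partial_\psi+\partial_\varphi$, so
\[
w=a-\gamma c+(1-\gamma)\,b\cos(\psi-\varphi).
\]
Its value at $q_0$ is $w_0=a+b-\gamma(b+c)\neq0$. Since $L_X\rho=0$, we may take $k=1$ in \eqref{one}, and then
\[
u(\psi,\varphi)=-w\,(D_1\sin\psi+D_2\sin\varphi).
\]
\item We find $\mathbb{A}=-w_0D_2$ and $\mathbb{M}=-w_0(D_1-\gamma D_2)$. The latter is positive by the choice of $\gamma$.
\item We have $z=(D_1\psi+D_2\varphi)/(D_1-\gamma D_2)$, and \eqref{final} reads
\[
\hat h(\psi,\varphi)=\tfrac12(\varphi+\gamma\psi)^2+\int_0^{z}u(\psi-s,\varphi+\gamma s)\,\mathrm{d}s.
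\]
\end{enumerate}
This function solves the potential equation near the upright position and is positive-definite around it.

\end{document}
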